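# Exact almost sure rates of density estimates for linear processes: application of Poisson coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel estimate of the marginal density $f$ of a linear process whose innovations have finite variance and a bounded density. The coefficients are either regularly varying with index in $(-1,-1/2)$ or absolutely summable. In the second case the characteristic function of the innovations is assumed to decay at some polynomial rate. For kernels of bounded variation satisfying a tail condition, we approximate the estimate almost surely, uniformly in the argument and the bandwidth, by an estimate based on an i.i.d. sample, corrected under long memory by a multiple of the sample mean. For compactly supported kernels, and bandwidths satisfying monotonicity and growth conditions, we obtain two laws with exact constants. One is a law of the iterated logarithm at points where $f>0$ (short memory) or $f'\neq0$ (long memory). The other gives the almost sure rate in the supremum norm on the whole line. Both cover the bandwidths at which the local error and the long-memory error are comparable.

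**Keywords:** Long- and short-range dependence; Kernel density estimators; Linear process; Law of the iterated logarithm; Strong approximation

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a stretch of a stationary sequence whose marginal density $f$ is estimated by

$$\hat f_{n,b}(x)=\frac1n\sum_{t=1}^nK_b(x-X_t),\qquad K_b(y)=b^{-1}K(y/b),\qquad \int K=1 .$$

For deterministic bandwidths $b_n$ we write $\hat f_n=\hat f_{n,b_n}$. When the data are independent, the almost sure size of $\hat f_n-\mathbb E\hat f_n$ is known exactly. It obeys a law of the iterated logarithm (LIL) at a point [1] and a law of the logarithm in the supremum norm [2–5]. We seek the corresponding laws for the linear process

$$X_t=\sum_{i=0}^\infty c_i\eta_{t-i}.\tag{1}$$

Throughout, the $\eta_i$ are i.i.d. with mean $0$, variance $\sigma^2<\infty$, characteristic function $\varphi$ and a density $f_1\le B<\infty$. We take $c_0=1$ and, to exclude independent data, $c_i\ne0$ for some $i\ge1$. Two cases are considered.

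**(S)** $\sum|c_i|<\infty$, and $|\varphi(u)|=O(|u|^{-a})$ for some $a>0$.

**(L)** $c_i=L(i)i^{-\beta}$ for $i\ge1$, where $1/2<\beta<1$ and $L$ is slowly varying.

The condition on $\varphi$ in (S) holds if $f_1$ has bounded variation or is Hölder continuous of any order. This follows from $2|\varphi(u)|\le\int|f_1(y+\pi/u)-f_1(y)|\,dy$ and the Chebyshev inequality. Put

$$S_n=\sum_{t=1}^nX_t,\qquad \bar X_n=S_n/n,\qquad \sigma_n^2=\operatorname{Var}S_n,\qquad \ell_n=\log\log\max(n,16).$$

Let $\alpha=1/2$ under (S) and $\alpha=3/2-\beta$ under (L). In the latter case $\sigma_n$ is asymptotic to a positive multiple of $n^\alpha L(n)$.

Bryk and Mielniczuk [6, Theorem 3] proved that, if $f_1$ is Lipschitz and twice continuously differentiable, $\mathbb E|\eta_1|^p<\infty$ for some $p>2$ and $nb_n/\log n\to\infty$, then for second-order kernels

$$|\hat f_n(x)-f(x)|=O\Big(\Big(\frac{\log n}{nb_n}\Big)^{1/2}+\frac{\sigma_n(\log n)^{1/2}}{n}+b_n^2\Big)\quad\text{a.s.},\tag{2}$$

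the middle term being absent for summable coefficients. They also gave uniform rates in probability on bounded intervals.

In this article both logarithms in (2) are replaced by $\log\log n$ and the exact constant is found. For instance, assume (L), $f'(x)\ne0$, and the conditions on the kernel and bandwidths of Theorem 2, which are the usual ones for independent data. Then

$$\limsup_{n\to\infty}\frac{\pm(\hat f_n(x)-\mathbb E\hat f_n(x))}{\Big\{2\Big(\dfrac{f(x)\int K^2}{nb_n}+f'(x)^2\dfrac{\sigma_n^2}{n^2}\Big)\log\log n\Big\}^{1/2}}=1\quad\text{a.s.}$$

No continuity of $f_1$, no moment above the second and no relation between $b_n$ and $\beta$ is required. We also find the exact almost sure rate in the supremum norm on $\mathbb R$.

Our main tool is a construction of $(X_t)$ and of an i.i.d. sample from one planar Poisson process. This construction is due to Neumann [7], whose paper is the closest to ours in method. It is also known as the soft local time technique [8, 9]. For mixing sequences, Neumann showed that the two samples differ in an interval $I$ by $O((n^{1/2}|I|+1)\log n)$ points, and he deduced a strong approximation of the density estimate. Our results under (S) are counterparts of his with no mixing assumption. Under (L) the unmatched points can produce the leading term of the error, so an upper bound on their number is not enough. We determine their signed number, which is $-S_n\int_If'$ to first order. For this we use the projection method of Ho and Hsing [10] and Wu [11], combined with characteristic functions as in [12].

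Several other results should be compared with ours. Limit distributions for linear processes, with their dependence on the size of the bandwidth, were found by Wu and Mielniczuk [13] at a point and by Liu and Wu [14] for the maximal deviation. Wu, Huang and Huang [15] bound the order of the uniform error for causal processes with smooth conditional densities. Csörgő and Mielniczuk [16] obtained functional LILs for transformed Gaussian sequences, in the regime where long memory dominates. Huang, Chen and Wu [17] proved sharp LILs for the recursive estimate, in which each observation keeps its own bandwidth. We know of no earlier exact almost sure law for $\hat f_n$ that covers small, critical and large bandwidths under long memory. The LIL for $S_n$ alone is obtained along the way and is not claimed as new; see [18] for strong approximations of $S_n$.

## 2. Coupling method

The construction in this section applies to any sequence that has conditional densities. Let $\Pi$ be a Poisson process on $\mathbb R\times(0,\infty)$ whose intensity is Lebesgue measure $|\cdot|$. Let $\mathcal G_0$ be a $\sigma$-field independent of $\Pi$, and set $G_0=0$. Given a $\mathcal G_{t-1}$-measurable probability density $g_t$, define

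$$\xi_t=\inf\{s>0:\ \Pi\text{ has a point }(y,z)\text{ with }G_{t-1}(y)<z\le G_{t-1}(y)+sg_t(y)\}.$$

Let $X_t$ be the abscissa of the point at which the infimum is attained, and put

$$G_t=G_{t-1}+\xi_tg_t,\qquad R_t=\{(y,z):0<z\le G_t(y)\},\qquad \mathcal G_t=\sigma(\mathcal G_{t-1},\xi_t,X_t).$$

In the coordinates $(y,s)$, where $z=G_{t-1}(y)+sg_t(y)$, the points scanned at step $t$ form a unit-rate Poisson process in $s$ with independent marks of density $g_t$. Induction and the strong Markov property therefore give the following facts [8, Section 4].

* Given $\mathcal G_{t-1}$, the variables $\xi_t$ and $X_t$ are independent, $\xi_t$ is standard exponential and $X_t$ has density $g_t$.
* Given $\mathcal G_n$, the restriction of $\Pi$ to the complement of $R_n$ is a Poisson process with Lebesgue intensity.
* The region $R_n$ contains exactly $n$ points of $\Pi$, and their abscissae are $X_1,\dots,X_n$.

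We need to count points in random regions bounded by the graph of $G_n$. The next identity allows us to treat such regions as if they were deterministic.

**PROPOSITION 1.** *Let $D$ be a deterministic Borel set and $\theta\in\mathbb R$. If $A=D\cap R_n$, or if $|D|<\infty$ and $A=D\setminus R_n$, then*

$$\mathbb E\exp\{\theta\Pi(A)-(e^\theta-1)|A|\}=1.\tag{3}$$

*Proof.* In the second case $\Pi(A)$ is, given $\mathcal G_n$, Poisson with mean $|A|$. In the first case fix $t$ and put

$$p(s)=\int 1_D(y,G_{t-1}(y)+sg_t(y))\,g_t(y)\,dy,\qquad h(s)=1+(e^\theta-1)p(s).$$

At step $t$ the area of $D\cap R_t$ grows by $\int_0^{\xi_t}p$. Given $\mathcal G_{t-1}$ and $\xi_t=s$, the new point lies in $D$ with probability $p(s)$. Hence the factor contributed to (3) by this step has conditional mean $\int_0^\infty h(s)\exp(-\int_0^sh)\,ds$. This equals $1$, because $h\ge\min(1,e^\theta)$. ∎

To obtain the process (1), take $\mathcal G_0=\sigma(\eta_j:j\le0)$ and $g_t(y)=f_1(y-\sum_{i\ge1}c_i\eta_{t-i})$, and define $\eta_t=X_t-\sum_{i\ge1}c_i\eta_{t-i}$. The resulting innovations are i.i.d. with density $f_1$. We then repeat the construction with the same $\Pi$ and with $g_t\equiv f$. This gives an i.i.d. sequence $(Y_t)$ with density $f$. Its boundary is $\tilde G_n=\Gamma_nf$, where $\Gamma_n$ is a sum of $n$ independent standard exponentials. We work on this probability space from now on, and denote by $\tilde f_{n,b}$ and $\tilde f_n$ the estimates based on $Y_1,\dots,Y_n$.

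## 3. Strong approximation and exact rates of almost sure convergence of kernel density estimates

Theorem 1 compares $\hat f_{n,b}$ with $\tilde f_{n,b}$. Theorems 2 and 3 give the exact pointwise and uniform rates. Theorem 4 gives bounds that need no regularity of the bandwidths. We write $\star$ for convolution and $\|\cdot\|_\infty$ for the supremum over $\mathbb R$, and we use the following condition.

**(K)** $K$ is integrable, right-continuous and of bounded variation, and $\int|v|\,|dK(v)|<\infty$.

Since $\varphi$ is square integrable and at least two coefficients are nonzero, $X_1$ has an integrable characteristic function. Thus $f$ is uniformly continuous and vanishes at infinity. Under (L), Lemma 1 below shows that $f$ is real analytic with bounded derivatives, so the zeros of $f'$ are isolated.

**THEOREM 1.** *Assume (K), and let $0<\kappa<(1-\alpha)/2$. There is a constant $C$ such that, almost surely, the following hold for all large $n$, simultaneously for all $b>0$.*

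*(a) Under (S),*

$$\|\hat f_{n,b}-\tilde f_{n,b}\|_\infty\le C\Big(\frac1{nb}+\frac{n^{-\kappa}}{(nb)^{1/2}}+\frac{\log n}{n^{1/2}}\Big).$$

*(b) Under (L), with some $\delta>0$ depending only on $\beta$,*

$$\|\hat f_{n,b}-\tilde f_{n,b}+\bar X_n\,K_b\star f'\|_\infty\le C\Big(\frac1{nb}+\frac{n^{-\kappa}}{(nb)^{1/2}}+n^{-\delta}\frac{\sigma_n}n\Big).$$

**THEOREM 2.** *Assume that $K$ satisfies (K) and has compact support, and that $b_n\downarrow0$, $nb_n\uparrow\infty$ and $nb_n/\ell_n\to\infty$. Suppose that one of the following holds:*

*(a) (S), $f(x)>0$ and $b_n\log^2n\to0$; in this case let $v_n=f(x)\int K^2/(nb_n)$;*

*(b) (L) and $f'(x)\ne0$; in this case let $v_n=f(x)\int K^2/(nb_n)+f'(x)^2\sigma_n^2/n^2$.*

*Then, for either sign,*

$$\limsup_{n\to\infty}\ \pm\frac{\hat f_n(x)-\mathbb E\hat f_n(x)}{(2v_n\ell_n)^{1/2}}=1\quad\text{a.s.}$$

For the uniform law put

$$\omega_n=\Big(\frac{2\log(1/b_n)\int K^2}{nb_n}\Big)^{1/2},\qquad \Psi(a,s)=\sup_{x\in\mathbb R}\{af(x)^{1/2}+s|f'(x)|\},$$

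the function $\Psi$ being needed only under (L).

**THEOREM 3.** *Assume that $K$ satisfies (K) and has compact support, and that $b_n\downarrow0$, $nb_n\uparrow\infty$, $nb_n/\log n\to\infty$ and $\log(1/b_n)/\ell_n\to\infty$.*

*(a) Under (S), $\|\hat f_n-\mathbb E\hat f_n\|_\infty/\omega_n\to\|f\|_\infty^{1/2}$ a.s.*

*(b) Under (L), almost surely,*

$$\|\hat f_n-\mathbb E\hat f_n\|_\infty=(1+o(1))\,\Psi(\omega_n,|\bar X_n|)+O(n^{-\delta}\sigma_n/n),\tag{4}$$

$$\limsup_{n\to\infty}\frac{\|\hat f_n-\mathbb E\hat f_n\|_\infty}{\Psi\big(\omega_n,\ \sigma_n(2\ell_n)^{1/2}/n\big)}=1.\tag{5}$$

At a fixed point the variances of the two errors add, whereas in the supremum norm their magnitudes add. As an example, take $L\equiv1$ and $b_n=n^{-1/5}$. For $\beta>9/10$ both laws are those of independent data, and for $\beta<9/10$ both upper limits are determined by the sample mean. For $\beta=9/10$ long memory changes the pointwise constant but not the uniform one. We do not determine the exact pointwise rate at zeros of $f'$ under (L). The next theorem applies at those points as well.

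**THEOREM 4.** *Assume (S) or (L), and let $K$ be bounded with $\int v^2|K(v)|\,dv<\infty$ and $\int vK(v)\,dv=0$. If only finitely many $c_i$ are nonzero, assume also that $f$ has a bounded second derivative. Put*

$$\varrho_n(b)=\Big(\frac{\log n}{nb}\Big)^{1/2}+\frac{\sigma_n\ell_n^{1/2}}n+b^2,$$

*omitting the middle term under (S).*

*(a) If (K) holds, then $\sup_{b\ge n^{-1}\log n}\|\hat f_{n,b}-f\|_\infty/\varrho_n(b)=O(1)$ a.s.*

*(b) Without (K), $|\hat f_n(x)-f(x)|=O(\varrho_n(b_n))$ a.s. for each $x$ and each deterministic sequence $b_n\ge n^{-1}\log n$.*

Part (b) implies (2) for bounded kernels. Part (a) makes the bound uniform on the whole line and allows data-driven bandwidths.

## 4. Proofs

Lemmas 1 and 2 describe the random boundary $G_n$, and together with Proposition 1 they yield Theorem 1. Theorem 3 then follows from results for independent data. Theorem 2 requires more, because $\tilde f_n$ and $\bar X_n$ are dependent. We treat the two errors as a single martingale, using Lemma 3 for truncation and Lemma 4 to fill the gaps of a geometric subsequence.

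The letter $C$ denotes constants that may change from line to line. "Eventually" means almost surely for all large values of the index. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. Let

$$\mathcal F_t=\sigma(\eta_j:j\le t),\qquad X_{t,s}=\mathbb E(X_t|\mathcal F_s),\qquad \mathcal P_j=\mathbb E(\cdot|\mathcal F_j)-\mathbb E(\cdot|\mathcal F_{j-1}).$$

Define $f_{l+1}(y)=\mathbb Ef_l(y-c_l\eta_0)$ for $l\ge1$. Then $f_l\le B$ is a density with characteristic function $\varphi_l(u)=\prod_{i<l}\varphi(c_iu)$. Let $\varphi_\infty$ be the characteristic function of $X_1$. For an integer $m$ to be chosen, put

$$H_n(y)=\sum_{t=1}^n\{g_t(y)-f(y)\},\qquad V_n(y)=\sum_{t=1}^n\{f_m(y-X_{t,t-m})-f(y)\}.$$

Set $\psi=0$ and $r_n=n^{1/2}\log n$ under (S). Set $\psi=f'$ and $r_n=n^{-\delta}\sigma_n$ under (L).

**LEMMA 1.** *One can choose $m$, and under (L) also $\delta=\delta(\beta)\in(0,\alpha-1/2)$, so that for every $\varepsilon>0$*

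$$\|V_n+S_n\psi\|_\infty=o(r_n)\ \text{ a.s.},\qquad \|V_n\|_\infty=o(n^{\alpha+\varepsilon})\ \text{ a.s.},\qquad \mathbb E\|V_n\|_\infty=O(n^{\alpha+\varepsilon}).$$

*Under (L), moreover, $|\varphi_\infty(u)|\le C\rho^{|u|}$ for some $\rho<1$.*

**LEMMA 2.** *There are random functions $U_n$ such that $|H_n-V_n|\le U_n$, $|G_n-nf-V_n|\le U_n$, and $\sup_y\mathbb E\exp(n^{-1/2}U_n(y))\le C$ for large $n$. If $\mathcal M_n$ is a deterministic family of at most $2n^3$ probability measures, then eventually $\int U_n\,d\pi\le5n^{1/2}\log n$ for all $\pi\in\mathcal M_n$.*

Put $c_i=0$ for $i<0$, $a_{n,j}=\sum_{t=1}^nc_{t-j}$ and $\bar a_{n,j}=\sum_{t=1}^n|c_{t-j}|$. Then $S_n=\sum_{j\le n}a_{n,j}\eta_j$. Under (L) fix $\gamma\in(1/2,\beta)$. The Karamata theorem, for $|j|\le n$, and the Potter bounds, for $j<-n$, give

$$\bar a_{n,j}\le C\sigma_nn^{-1/2}\min\{1,(n/|j|)^\gamma\}.\tag{6}$$

**LEMMA 3.** *Assume (L). There are centred variables $\eta_j^*$, each a function of $\eta_j$, with $|\eta_j^*|\le|\eta_j|+\sigma$ and $\mathbb E\eta_j^{*2}\le\sigma^2$, such that:*

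*(i) $\max_{|j|\le n}|\eta_j^*|=o((n/\ell_n)^{1/2})$ and $\sup_j|a_{n,j}\eta_j^*|=o(\sigma_n\ell_n^{-1/2})$, with deterministic bounds;*

*(ii) $\sum_j\bar a_{n,j}|\eta_j-\eta_j^*|=o(\sigma_n\ell_n^{1/2})$ a.s.;*

*(iii) $\sum_ja_{n,j}^2\mathbb E\eta_j^{*2}\sim\sigma_n^2$.*

For fixed $x$ let $\tilde M_n=n(\tilde f_n(x)-\mathbb E\tilde f_n(x))$ and $\tau_n^2=nb_n^{-1}f(x)\int K^2$. Note that $f'(x)\neq0$ implies $f(x)>0$.

**LEMMA 4.** *Let $0<\varepsilon<1/2$ and $n_k=\lfloor(1+\varepsilon)^k\rfloor$. With $C$ independent of $\varepsilon$, the following hold eventually in $k$ for all $n_k\le n\le n_{k+1}$.*

*(a) Under the assumptions of Theorem 2, $|\tilde M_n-\tilde M_{n_k}|\le C\varepsilon^{1/2}\tau_{n_k}\ell_{n_k}^{1/2}$.*

*(b) Under (L), $|S_n-S_{n_k}|\le C\varepsilon^{1-\beta}\sigma_{n_k}\ell_{n_k}^{1/2}$.*

We shall write the kernel as a mixture of indicators. Let $I_v=[v,0)$ for $v\le0$ and $I_v=[0,v)$ for $v>0$. Let $\mu=dK$ on $(-\infty,0]$ and $\mu=-dK$ on $(0,\infty)$. Under (K),

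$$K(y)=\int1_{I_v}(y)\,\mu(dv),\qquad\int(1+|v|)\,|\mu|(dv)<\infty.\tag{7}$$

When $K$ has compact support, we rescale $K$ and $b_n$ so that the support lies in $[-1/2,1/2]$. Finally, $\nu_n(I)$ and $\tilde\nu_n(I)$ denote the numbers of $t\le n$ with $X_t\in I$ and with $Y_t\in I$. We put $F(I)=\int_If$ and $W_n(I)=\tilde\nu_n(I)-nF(I)$.

*Proof of Theorem 1.* Choose $\varepsilon>0$ with $\alpha+3\varepsilon\le1-2\kappa$. Divide $[-n,n)$ into $2n^3$ half-open cells of length $n^{-2}$. Call a union of consecutive cells a grid interval; there are at most $4n^6$ of them. Apply Lemma 1, Lemma 2 with the uniform distributions on the cells, and the a.s. bound $\Gamma_n-n=o(n^{1/2}\log n)$. Eventually, every grid interval $I$ satisfies

$$\int_I|G_n-nf+S_n\psi|+\int_I|\tilde G_n-nf|\le Cr_n|I|,\tag{8}$$

$$\int_I|G_n-nf|+\int_I|\tilde G_n-nf|\le w:=n^{\alpha+\varepsilon}|I|.\tag{9}$$

Let $D^-$ and $D^+$ be the parts of $I\times(0,\infty)$ on which $z\le nf(y)$ and $z>nf(y)$, respectively. Put $A^+=D^+\cap R_n$ and $A^-=D^-\setminus R_n$. Then

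$$\nu_n(I)=\Pi(D^-)+\Pi(A^+)-\Pi(A^-),\qquad|A^+|-|A^-|=\int_I(G_n-nf),$$

and $|A^\pm|\le w$ by (9).

Let $\theta=\theta(n,I)>0$ be deterministic. By (3), applied with $\theta$ and with $-\theta$, the exponent in (3) exceeds $8\log n$ with probability at most $n^{-8}$. By the Borel–Cantelli lemma, eventually, for all grid intervals,

$$\big|\Pi(A^\pm)-|A^\pm|\big|\le\theta^{-1}\{8\log n+(e^\theta-1-\theta)w\}.$$

If $w\le n^{-\varepsilon}$, take $\theta=\varepsilon\log n$, which makes the right side bounded. Otherwise take $\theta=(n^\varepsilon w)^{-1/2}<1$. For large $n$ the right side is then at most $n^\varepsilon w^{1/2}\le n^{-\kappa}(n|I|)^{1/2}$. Thus

$$\Big|\nu_n(I)-\Pi(D^-)-\int_I(G_n-nf)\Big|\le C\{1+n^{-\kappa}(n|I|)^{1/2}\}.$$

The same holds for $\tilde\nu_n$ and $\tilde G_n$, with the same variable $\Pi(D^-)$. Subtracting and using (8), we get

$$\Big|\nu_n(I)-\tilde\nu_n(I)+S_n\int_I\psi\Big|\le C\{1+n^{-\kappa}(n|I|)^{1/2}+r_n|I|\}.\tag{10}$$

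We now extend (10) to all bounded intervals. Such an interval is the union of a grid interval (possibly empty), parts of at most two cells, and at most two intervals outside $[-n,n)$. Since $g_t\le B$, a given cell contains five or more of $X_1,\dots,X_n$ with probability at most $(B/n)^5$. Eventually, therefore, each cell contains at most four of them. Also $\max_{t\le n}|X_t|<n$ and $|S_n|\le n$ eventually. The first two facts hold equally for $(Y_t)$.

Under (L) the density $f$ is bounded and Lipschitz, so $f(y)^2\le CP(|X_1|\ge|y|-C)=O(y^{-2})$. Hence the integral of $\psi$ over each of the additional pieces is $O(1/n)$. These pieces change the left side of (10) by $O(1)$, and (10) holds for all bounded intervals.

By (7),

$$nb\,(\hat f_{n,b}-\tilde f_{n,b}+\bar X_nK_b\star\psi)(x)=\int\Big\{(\nu_n-\tilde\nu_n)(x-bI_v)+S_n\int_{x-bI_v}\psi\Big\}\mu(dv).$$

Inserting (10) and dividing by $nb$ completes the proof. ∎

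*Proof of Theorem 2.* Write $b=b_n$, and put

$$\Delta_{n,t}=K_b(x-X_t)-K_b\star g_t(x),\qquad M_n=\sum_{t=1}^n\Delta_{n,t}.$$

We have $n(\hat f_n(x)-\mathbb E\hat f_n(x))=M_n+K_b\star H_n(x)$. Lemma 1, and Lemma 2 with the measure proportional to $|K_b(x-y)|\,dy$, give

$$n(\hat f_n(x)-\mathbb E\hat f_n(x))=M_n-S_nK_b\star\psi(x)+O(r_n)\quad\text{a.s.}\tag{11}$$

This holds for any integrable kernel and any deterministic bandwidths. Comparison with Theorem 1 shows that in the present setting

$$M_n=\tilde M_n+o(\tau_n)+O(r_n)\quad\text{a.s.}\tag{12}$$

Let $T_n=d_1M_n+d_2S_n$ and $s_n^2=d_1^2\tau_n^2+d_2^2\sigma_n^2$. Here $(d_1,d_2)=\pm(1,0)$ under (S), while under (L) it is either $\pm(1,-f'(x))$ or $\pm(0,1)$. In each case $r_n=o(s_n)$. We shall prove

$$\limsup_{n\to\infty}T_n/\{s_n(2\ell_n)^{1/2}\}=1\quad\text{a.s.}\tag{13}$$

The last choice of $(d_1,d_2)$ involves neither the kernel nor the bandwidth. It gives, under (L) alone,

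$$\limsup_{n\to\infty}|S_n|/\{\sigma_n(2\ell_n)^{1/2}\}=1\quad\text{a.s.}\tag{14}$$

Since $K_b\star\psi(x)\to\psi(x)$, the theorem follows from (11), (13) and (14). Terms with a zero coefficient are to be omitted below.

*Step 1: a single martingale.* Put $\Delta_{n,j}=0$ for $j\le0$ and

$$z_{n,j}=d_1\Delta_{n,j}+d_2a_{n,j}\eta_j^*,\qquad Z_n=\sum_{j\le n}z_{n,j}.$$

The $z_{n,j}$ are martingale differences with respect to $(\mathcal F_j)$. Lemma 3, the bound $|\Delta_{n,j}|\le C/b$ and the condition $nb/\ell_n\to\infty$ give

$$T_n=Z_n+o(s_n\ell_n^{1/2})\ \text{ a.s.},\qquad\sup_j|z_{n,j}|=o(s_n\ell_n^{-1/2}),\tag{15}$$

the second bound being deterministic. For a sum $Z$ of martingale differences, let $\langle Z\rangle$ denote the sum of their conditional variances. We claim that, with $\varepsilon_0=(1-\alpha)/3$, there are events $E_n$ with $P(E_n)\le Cn^{-\varepsilon_0}$ such that

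$$\langle Z_n\rangle\le Cs_n^2\ \text{ everywhere},\qquad\langle Z_n\rangle=(1+o(1))s_n^2\ \text{ uniformly outside }E_n.\tag{16}$$

The first assertion follows from $\mathbb E(\Delta_{n,t}^2|\mathcal F_{t-1})\le C/b$. For the second, continuity of $f$ gives

$$\sum_{t=1}^n\mathbb E(\Delta_{n,t}^2|\mathcal F_{t-1})=(1+o(1))\tau_n^2+\int K_b(x-y)^2H_n(y)\,dy+O(n).$$

By Lemmas 1 and 2 the integral has absolute mean at most $Cn^{1-2\varepsilon_0}/b$. Let $E_n$ be the event that its modulus exceeds $n^{1-\varepsilon_0}/b$. For the cross terms, split according to whether $|\eta_t|\le b^{-1/4}$ and use the Cauchy–Schwarz inequality:

$$\begin{aligned}|\mathbb E(\Delta_{n,t}\eta_t^*|\mathcal F_{t-1})|&\le\mathbb E\big(|K_b(x-X_t)|(|\eta_t|+\sigma)\,\big|\,\mathcal F_{t-1}\big)\\&\le Cb^{-1/4}+Cb^{-1/2}\|\eta_01\{|\eta_0|>b^{-1/4}\}\|_2=o(b^{-1/2}).\end{aligned}$$

By (6) they contribute $o(\tau_n\sigma_n)$ in total. Together with Lemma 3(iii), this proves (16).

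*Step 2: the upper bound.* The Freedman inequality [19] states that, for martingale differences bounded by $c$,

$$P(Z\ge y,\ \langle Z\rangle\le v)\le\exp\{-y^2/(2v+2cy)\}.\tag{17}$$

It extends to our $L^2$-convergent series by passage to the limit. Let $n_k=\lfloor(1+\varepsilon)^k\rfloor$. By (15)–(17), for $n=n_k$,

$$P\big(Z_n\ge(1+\varepsilon)s_n(2\ell_n)^{1/2}\big)\le k^{-(1+\varepsilon)^2+o(1)}+Cn_k^{-\varepsilon_0},$$

which is summable in $k$. For $n_k\le n\le n_{k+1}$ we have $1-o(1)\le s_n/s_{n_k}\le C$. Hence (12) and Lemma 4 show that the upper limit in (13) exceeds $1$ by at most a quantity that tends to $0$ with $\varepsilon$. It is therefore at most $1$.

*Step 3: the lower bound.* Now take $n_k=k^k$ and $N_k=\lfloor k^{k+1/2}\rfloor$. Abbreviate $n=n_k$, $s=s_n$ and $\ell=\ell_n$, so that $\ell\sim\log k$. Define

$$P_k=\sum_{-N_k\le j<-N_{k-1}}z_{n,j},\qquad Q_k=\sum_{n_{k-1}<j\le n_k}z_{n,j}.$$

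The $P_k$ are independent and $\mathcal F_0$-measurable. By (6),

$$\langle Z_n-P_k-Q_k\rangle\le Cs^2\{N_{k-1}/n+(n/N_k)^{2\gamma-1}\}=o(s^2).$$

So (15), (17) and the Borel–Cantelli lemma give

$$T_n=P_k+Q_k+o(s\ell^{1/2})\quad\text{a.s.}\tag{18}$$

Put $p_k=\min(1,\operatorname{Var}P_k/s^2)$ and $q_k=1-p_k$. Then $\operatorname{Var}P_k=(p_k+o(1))s^2$, and $\langle Q_k\rangle=(q_k+o(1))s^2$ outside $E_n$.

Let $\mathbb E'$ and $P'$ denote conditioning on $\mathcal F_{n_{k-1}}$. For fixed $\lambda\in\mathbb R$ put

$$\theta=\lambda(\ell/2)^{1/2}/s,\qquad\Lambda=\sum_{n_{k-1}<j\le n_k}\log\mathbb E(e^{\theta z_{n,j}}|\mathcal F_{j-1}).$$

By (15), $\Lambda=(1+o(1))\theta^2\langle Q_k\rangle/2$ uniformly. Thus $0\le\Lambda\le C\ell$ everywhere, and $\Lambda=\ell(\lambda^2q_k/4+o(1))$ outside $E_n$. We have $\mathbb E'e^{\theta Q_k-\Lambda}=1$, and the same identity for $2\theta$ gives $\mathbb E'e^{2\theta Q_k}\le e^{C\ell}$. By the Markov inequality and the Borel–Cantelli lemma, $P'(E_n)\le n^{-\varepsilon_0/2}$ eventually. The Cauchy–Schwarz inequality now shows that $E_n$ contributes $o(1)$ to both $\mathbb E'e^{\theta Q_k}$ and $\mathbb E'e^{\theta Q_k-\Lambda}$. Consequently, almost surely and for all rational $\lambda$,

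$$\log\mathbb E'\exp\Big\{\lambda\ell\,\frac{Q_k}{s(2\ell)^{1/2}}\Big\}=\ell\,\{\lambda^2q_k/4+o(1)\}.\tag{19}$$

The same relation holds unconditionally for $P_k$, with $p_k$ in place of $q_k$.

Fix $\varepsilon\in(0,1)$, let $a=1-\varepsilon$, and define

$$\mathcal A_k=\{P_k>(ap_k-\varepsilon)s(2\ell)^{1/2}\},\qquad\mathcal B_k=\{Q_k>(aq_k-\varepsilon)s(2\ell)^{1/2}\}.$$

Then eventually

$$P(\mathcal A_k)\ge k^{-a^2p_k-\varepsilon/4},\qquad P'(\mathcal B_k)\ge k^{-a^2q_k-\varepsilon/4}.\tag{20}$$

To verify the second inequality, fix an outcome for which the regular conditional laws satisfy (19). It suffices to consider subsequences along which $q_k\to q$. By convexity, (19) then holds for all real $\lambda$. If $q>0$, the Gärtner–Ellis theorem [20, Theorem 2.3.6] gives the large deviation lower bound with speed $\ell$ and rate function $y^2/q$, whose value at $aq$ is $a^2q$. If $q=0$, the exponential Markov inequality gives $P'(\mathcal B_k)\to1$. The first inequality is proved in the same way.

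The variables $1_{\mathcal A_k}k^{-a^2q_k-\varepsilon/4}$ are independent and lie in $[0,1]$. For large $k$ their means are at least $k^{-a^2-\varepsilon/2}\ge k^{-1}$, so their sum diverges a.s. By (20), $\sum_kP(\mathcal A_k\cap\mathcal B_k|\mathcal F_{n_{k-1}})=\infty$ a.s. The conditional Borel–Cantelli lemma shows that $\mathcal A_k\cap\mathcal B_k$ occurs infinitely often. By (18), the upper limit in (13) is at least $1-3\varepsilon$. This proves (13). ∎

*Proof of Theorem 3.* Let $e_n=\tilde f_n-\mathbb E\tilde f_n$. We use two results for independent data, both valid under our conditions on $K$ and $b_n$. First, if $J$ is a nondegenerate compact interval and $f$ is continuous and positive near $J$, then for either sign

$$\sup_{x\in J}\ \pm e_n(x)/\{\omega_nf(x)^{1/2}\}\to1\quad\text{a.s.};\tag{21}$$

see [3] and [5, Theorem 1]. Second, Stute's theorem on the oscillation modulus [2], applied after the probability integral transformation, gives for each $c>0$

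$$\sup_{I:\,F(I)\le cb_n}|W_n(I)|\sim\{2cnb_n\log(1/b_n)\}^{1/2}\quad\text{a.s.},\tag{22}$$

where $I$ ranges over intervals.

Fix a small $\varepsilon>0$. By (7), (22) and uniform continuity of $f$, eventually $|e_n|\le C\varepsilon^{1/2}\omega_n$ on $\{f<\varepsilon\}$. Cover the compact set $\{f\ge\varepsilon\}$ by finitely many intervals $J$ as in (21), on each of which $f^{1/2}$ varies by at most $\varepsilon$ and $\psi$ by at most $\varepsilon\|\psi\|_\infty$. It follows that eventually $|e_n|\le\omega_n(f^{1/2}+C\varepsilon^{1/2})$ on $\mathbb R$.

Conversely, by (21), eventually each of these intervals contains a point at which $e_n\ge(1-\varepsilon)\omega_nf^{1/2}$ and a point at which $e_n\le-(1-\varepsilon)\omega_nf^{1/2}$. Given $x\in J$, evaluate $e_n-\bar X_n\psi$ at the one where $e_n$ has the sign of $-\bar X_n\psi(x)$. If $f(x)<\varepsilon$, evaluate it at $x$ itself. Combining the two directions, we obtain eventually

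$$\Big|\,\|e_n-\bar X_n\psi\|_\infty-\sup_x\{\omega_nf(x)^{1/2}+|\bar X_n\psi(x)|\}\Big|\le C\varepsilon^{1/2}(\omega_n+|\bar X_n|\|\psi\|_\infty).$$

The supremum on the left is at least a constant multiple of $\omega_n+|\bar X_n|\|\psi\|_\infty$, and $\varepsilon$ is arbitrary. Hence the two quantities on the left are a.s. asymptotically equivalent.

Now apply Theorem 1. We have $\|K_{b_n}\star\psi-\psi\|_\infty\to0$. The terms $(nb_n)^{-1}$, $n^{-\kappa}(nb_n)^{-1/2}$ and $n^{-1/2}\log n$ are all $o(\omega_n)$. This proves (a) and (4). Since $\Psi$ is positively homogeneous and nondecreasing in each argument, (5) follows from (4) and (14). ∎

*Proof of Theorem 4.* If infinitely many $c_i$ are nonzero, then $\varphi_\infty$ decays faster than any power, so $f''$ is bounded. In all cases, therefore, $\|K_b\star f-f\|_\infty\le Cb^2$. Since $\varrho_n(b)\ge n^{-2/5}$ for large $n$, we also have $r_n/n=O(\varrho_n(b))$ uniformly in $b$.

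(a) The Bernstein inequality and the Borel–Cantelli lemma give, eventually,

$$|W_n(I)|\le C\{(n|I|\log n)^{1/2}+\log n\}$$

for all grid intervals. This extends to all bounded intervals as in the proof of Theorem 1, because $nP(|Y_1|\ge n)\to0$. By (7), $\|\tilde f_{n,b}-K_b\star f\|_\infty\le C(\log n/(nb))^{1/2}$ whenever $nb\ge\log n$. It remains to apply Theorem 1 and (14).

(b) By (17) with $c=C/b_n$ and $v=Cn/b_n$, we have $M_n=O((n\log n/b_n)^{1/2})$ a.s. Now use (11) and (14). ∎

*Proof of Lemma 1.* If only finitely many coefficients are nonzero, then $V_n=0$ for large $m$. Otherwise we shall choose $m$ so that $\varphi_m$ is integrable. Put $\Phi_t(u)=\varphi_m(u)e^{iuX_{t,t-m}}-\varphi_\infty(u)$. Fourier inversion gives

$$V_n(y)=\frac1{2\pi}\int e^{-iuy}\sum_{t=1}^n\Phi_t(u)\,du.$$

Moreover $\Phi_t(u)=\sum_{l\ge m}\mathcal P_{t-l}\Phi_t(u)$, where

$$\mathcal P_{t-l}\Phi_t(u)=\varphi_l(u)\{e^{iuc_l\eta_{t-l}}-\varphi(c_lu)\}e^{iuX_{t,t-l-1}}.\tag{23}$$

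Assume (S), and choose $m$ with $\int(1+|u|)|\varphi_m(u)|\,du<\infty$. The $L^2$ norm of (23) is at most $\sigma|c_lu\varphi_m(u)|$. For fixed $l$ these terms are martingale differences in $t$. The Doob and Minkowski inequalities yield

$$\Big\|\max_{n\le N}\|V_n\|_\infty\Big\|_2\le CN^{1/2}\sum_l|c_l|\int|u\varphi_m(u)|\,du.$$

The Borel–Cantelli lemma along $N=2^k$ gives $\|V_n\|_\infty=o(n^{1/2}\log n)$ a.s. This settles case (S).

Assume (L). Choose $m\ge2$ so that $|c_i|\ge1/i$ for $i\ge m-1$. Then $\varphi_m$ is integrable, because it contains two square integrable factors. Choose $\rho\in(0,1)$ with $\sup_{|v|\ge1}|\varphi(v)|\le\rho$. Every index $i$ with $m\le i<l$ and $i\le|u|$ contributes to $|\varphi_l(u)|$ a factor at most $\rho$. Hence

$$|\varphi_l(u)|\le C|\varphi_m(u)|\rho^{\min(l,|u|)},\qquad m\le l\le\infty.\tag{24}$$

This proves the last assertion of the lemma.

Put $\bar\Phi_t(u)=\Phi_t(u)-iu\varphi_\infty(u)X_{t,t-m}$ and $\bar V_n=V_n+f'\sum_{t\le n}X_{t,t-m}$. The inversion formula holds for $\bar V_n$ with $\bar\Phi_t$ in place of $\Phi_t$. Writing $\eta=\eta_{t-l}$, we have for $l\ge m$

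$$\mathcal P_{t-l}\bar\Phi_t(u)=\varphi_l(u)\Big[\{e^{iuc_l\eta}-\varphi(c_lu)-iuc_l\eta\}e^{iuX_{t,t-l-1}}+iuc_l\eta\,\{e^{iuX_{t,t-l-1}}-\mathbb Ee^{iuX_{t,t-l}}\}\Big].$$

Let $1<p<2$. Since $|e^{iv}-1-iv|\le2|v|^{2/p}$ and $\mathbb E\eta^2<\infty$, the first term in the square brackets has $L^p$ norm at most $C|uc_l|^{2/p}$. By independence, the second has $L^2$ norm at most $Cu^2|c_l|(\sum_{i\ge l}c_i^2)^{1/2}$. We use these estimates when $|u|\le l$. When $|u|>l$ we bound the $L^p$ norm of the projection by $2|\varphi_l(u)|+\sigma|c_lu\varphi_\infty(u)|$. In view of (24),

$$\|\mathcal P_{t-l}\bar\Phi_t(u)\|_p\le C|\varphi_m(u)|\Big\{|c_l|^{2/p}+|c_l|\Big(\sum_{i\ge l}c_i^2\Big)^{1/2}+\rho^{l/2}\Big\}.\tag{25}$$

Take $p$ so close to $2$ that $2\beta/p<\min(1,2\beta-1/2)$. Since $\beta>1/2$ and $p<2$, we have $1+(1-2\beta)/p<\alpha$. We can therefore choose $\chi\in(1/p,2\beta/p)$ such that $\alpha':=1+1/p-\chi<\alpha$. Note that $\alpha'>1/p>1/2$. The expression in braces in (25) is $O(l^{-\chi})$.

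For martingale differences and $1<p\le2$, the Burkholder inequality gives $\|\sum d_j\|_p^p\le C\sum\|d_j\|_p^p$. Apply it to $d_j=\mathcal P_j\sum_{t\le n}\bar\Phi_t(u)$ and integrate over $u$. Since $1/p<\chi<1$, we obtain

$$\big\|\,\|\bar V_n\|_\infty\big\|_p\le C\Big\{\sum_{j<n}\Big(\sum_{t=\max(1,j+1)}^n(t-j)^{-\chi}\Big)^p\Big\}^{1/p}\le Cn^{\alpha'}.$$

The $\bar V_n$ are partial sums of a stationary sequence. Decomposing $\{1,\dots,n\}$ into dyadic blocks gives

$$\Big\|\max_{n\le2^k}\|\bar V_n\|_\infty\Big\|_p\le C\sum_{j=0}^k2^{(k-j)/p}2^{j\alpha'}\le C2^{k\alpha'}.$$

Thus $\|\bar V_n\|_\infty=o(n^{\alpha'+\varepsilon})$ a.s. for every $\varepsilon>0$. The same argument with $p=2$ gives $S_n=o(n^{\alpha+\varepsilon})$ a.s. Finally,

$$S_n-\sum_{t\le n}X_{t,t-m}=\sum_{i<m}c_i\sum_{t\le n}\eta_{t-i}$$

is $O(n^{1/2})$ in $L^2$ and $o(n^{1/2}\log n)$ a.s. All assertions follow, with any $0<\delta<\alpha-\alpha'$. ∎

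*Proof of Lemma 2.* Define $U_{n,0}(y)=\sum_{t\le n}(\xi_t-1)g_t(y)$ and

$$U_{n,l}(y)=\sum_{t=1}^n\{f_l(y-X_{t,t-l})-f_{l+1}(y-X_{t,t-l-1})\},\qquad1\le l<m.$$

Then $H_n-V_n=\sum_{l=1}^{m-1}U_{n,l}$ and $G_n-nf=H_n+U_{n,0}$. We may therefore take $U_n=\sum_{l=0}^{m-1}|U_{n,l}|$.

For $l\ge1$, $U_{n,l}(y)$ is a sum of martingale differences bounded by $B$. For $l=0$ we use $g_t\le B$ and the inequality $\mathbb Ee^{a(\xi_1-1)}\le e^{a^2}$, valid for $|a|\le1/2$. In both cases $\mathbb E\exp(\lambda U_{n,l}(y))\le\exp(n\lambda^2B^2)$ for $|\lambda|\le1/(2B)$. By convexity, $\mathbb E\exp(n^{-1/2}U_n(y))\le2\exp(m^2B^2)$ for large $n$.

The Jensen inequality gives the same bound for $\int U_n\,d\pi$ in place of $U_n(y)$. Hence $P(\int U_n\,d\pi>5n^{1/2}\log n)\le Cn^{-5}$, and the Borel–Cantelli lemma completes the proof. ∎

*Proof of Lemma 3.* We use the truncation of Hartman and Wintner [21]. The sum of $(j\ell_j)^{-1/2}$ over those $j\ge1$ for which $(j/\ell_j)^{1/2}<y$ is at most $Cy$. Since $\mathbb E\eta_0^2<\infty$, the series

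$$\sum_{j\ge1}(j\ell_j)^{-1/2}\,\mathbb E|\eta_0|1\{|\eta_0|>t_j\}$$

converges when $t_j=\varepsilon(j/\ell_j)^{1/2}$, for every $\varepsilon>0$. By a diagonal choice it also converges for some sequence $t_j\to\infty$ with $t_j=o((j/\ell_j)^{1/2})$. Put $t_0=1$ and $t_{-j}=t_j$, and let $\eta_j^*$ be $\eta_j1\{|\eta_j|\le t_j\}$ minus its mean.

Part (i) follows from $|\eta_j^*|\le2t_j$, from (6) and from $\gamma>1/2$. Part (iii) holds because $\mathbb E\eta_j^{*2}\to\sigma^2$ as $|j|\to\infty$, while $\max_ja_{n,j}^2=o(\sigma_n^2)$.

The Kronecker lemma gives $\sum_{|j|\le N}|\eta_j-\eta_j^*|=o((N\ell_N)^{1/2})$ a.s. By (6), the sum in (ii) is at most

$$C\sigma_nn^{-1/2}\sum_{k\ge0}2^{-k\gamma}\sum_{|j|\le2^kn}|\eta_j-\eta_j^*|=o(\sigma_n)\sum_{k\ge0}2^{-k(\gamma-1/2)}(\ell_n+k)^{1/2}=o(\sigma_n\ell_n^{1/2}).\qquad∎$$

*Proof of Lemma 4.* Write $N=n_k$, $h=n_{k+1}-n_k\sim\varepsilon N$ and $\ell=\ell_N$. Observe that $\sum_ke^{-2\ell}<\infty$.

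(a) For an interval $J$ let $\Omega_r(J)=\max_{n\le r}\sup_{I\subset J}|W_n(I)|$, the supremum being over intervals. For $0<\lambda\le1/3$,

$$\mathbb Ee^{\lambda\Omega_r(J)}\le4\,\mathbb E\exp\Big\{\lambda\sup_{I\subset J}|W_r(I)|\Big\}\le16\,\mathbb Ee^{8\lambda^2\tilde\nu_r(J)}\le16e^{16\lambda^2rF(J)}.$$

The first step is the Doob inequality. For the second, symmetrize and order the observations falling in $J$. The symmetrized supremum is at most twice the maximal modulus of a simple random walk with $\tilde\nu_r(J)$ steps, to which the Lévy inequality applies. The third step uses the binomial moment generating function. Taking $\lambda=(\ell/v)^{1/2}$, we conclude that

$$P\big(\Omega_r(J)>18(v\ell)^{1/2}\big)\le16e^{-2\ell}\qquad\text{if }v\ge\max\{rF(J),9\ell\}.\tag{26}$$

Let $b=b_N$ and $J_0=[x-b/2,x+b/2]$. For $N\le n\le N+h$ and large $k$, monotonicity gives $1\le b/b_n\le n/N\le1+2\varepsilon$. By (7), $b_n\tilde M_n=\int W_n(x-b_nI_v)\,\mu(dv)$.

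The set $(x-bI_v)\setminus(x-b_nI_v)$ is a subinterval of $J_0$ of length at most $\varepsilon b$. It therefore lies in one of $O(1/\varepsilon)$ fixed intervals $J_i$, $i\ge1$, of length $2\varepsilon b$. Thus

$$|b_n\tilde M_n-b\tilde M_N|\le C\Big\{\Omega_h'(J_0)+\max_{i\ge1}\Omega_N(J_i)\Big\},\qquad|b\tilde M_N|\le C\,\Omega_N(J_0),$$

where $\Omega'_h$ is computed from $Y_{N+1},\dots,Y_{N+h}$. Since $Nb/\ell\to\infty$, (26) shows that the two right sides are eventually at most $C(\varepsilon Nb\ell)^{1/2}$ and $C(Nb\ell)^{1/2}$, respectively. Part (a) follows from the identity

$$\tilde M_n-\tilde M_N=b_n^{-1}(b_n\tilde M_n-b\tilde M_N)+(b/b_n-1)\tilde M_N.$$

(b) Split $S_n-S_N=\sum_ic_i\sum_{t=N+1}^n\eta_{t-i}$ at $i=h$. By the LIL for i.i.d. variables [21], the part with $i\le h$ is eventually at most

$$2\sum_{i\le h}|c_i|\max_{j\le N+h}|\eta_1+\dots+\eta_j|\le Ch^{1-\beta}L(h)(N\ell)^{1/2}\le C\varepsilon^{1-\beta}\sigma_N\ell^{1/2}.$$

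In the part with $i>h$, replacing $\eta_j$ by $\eta_j^*$ costs $o(\sigma_N\ell^{1/2})$ by Lemma 3(ii). What remains is bounded, uniformly in $n$, by

$$\bar\zeta=\frac1h\sum_{t=N+1}^{N+h}|\zeta_t|,\qquad\text{where }\zeta_t=h\sum_{i>h}c_i\eta^*_{t-i}.$$

We have $\operatorname{Var}\zeta_t\le\sigma^2h^2\sum_{i>h}c_i^2\le C\sigma_h^2$. For $i>h$ we have $|t-i|\le Ci/\varepsilon$, so by Lemma 3(i) the summands of $\zeta_t$ are uniformly $o(\sigma_h\ell^{-1/2})$. With $\lambda=\ell^{1/2}/\sigma_h$ it follows that $\mathbb Ee^{\lambda|\zeta_t|}\le2e^{C\ell}$ for large $k$. By the Jensen inequality the same bound holds for $\bar\zeta$. Hence eventually $\bar\zeta\le(C+2)\sigma_h\ell^{1/2}$. Since $\sigma_h\sim\varepsilon^{3/2-\beta}\sigma_N$, part (b) follows. ∎
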